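\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\er}{er}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}

\title{The Sample Complexity of Replicable Learning\\ under Every Continuous Distribution}
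\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The known superlinear lower bounds for replicable realizable PAC learning concern instances designed to be hard. We show that no design is needed. Under \emph{every} distribution with a density, even one known to the learner, the sample complexity of $\rho$-replicably learning halfspaces in $\R^d$ to error $\eps$ is $\widetilde\Theta(d^{3/2}/(\rho\eps))$. The same holds for polynomial threshold functions and for decision trees with linear splits, with $d$ the number of parameters.

These bounds follow from a Fano-type inequality for replicability, whose only assumption on the data is that its distribution depends continuously on a $d$-dimensional parameter. Roughly, a $\rho$-replicable learner with error $\eps$ needs data as informative as an ordinary learner needs for error $\rho\eps/\sqrt d$. The inequality also gives a criterion for hardness that involves only the distances between hypotheses, and the replicable rates of regular and irregular parametric models. The proof turns a replicable learner into confidence sets of very small Gaussian width, and counts these sets with the Borsuk--Ulam theorem.
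\end{abstract}

\section{Introduction}
A finding earns trust when a second group reaches it from data of its own. Impagliazzo, Lei, Pitassi and Sorrell~\cite{ILPS} made this a requirement on algorithms: two runs that share their random bits, but not their samples, should return the same output.

\begin{definition}[$\rho$-replicability~\cite{ILPS}]
An algorithm $\cA$ that takes $n$ samples and a random seed $r$ is \emph{$\rho$-replicable} on a family of distributions if every $P$ in the family satisfies
\[
\Pr_{S,S',r}[\cA(S;r)\neq\cA(S';r)]\le\rho,
\]
where $S,S'\sim P^n$ and $r$ are independent.
\end{definition}

Our main concern is realizable binary classification. An instance consists of a domain $\cX$, a class $\cH\subseteq\{-1,1\}^\cX$ and a distribution $\cD$ on $\cX$. The samples are pairs $(x,h^\star(x))$, with $x\sim\cD$ and $h^\star\in\cH$ unknown. We call $\cA$ an \emph{$(\eps,\delta,\rho)$-learner} if it is $\rho$-replicable on these data distributions and, for each $h^\star$, its output has error at most $\eps$ with probability at least $1-\delta$. The learner may know $\cD$, and its output need not belong to $\cH$.

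Without replicability, $O(v/\eps)$ samples suffice for a class of VC dimension $v$ and constant $\delta$. Larsen, Mathiasen, Pabbaraju and Svendsen~\cite{LMPS} discovered that replicability can cost a polynomial factor more. They proved that a product of $d$ classes of cyclic intervals needs $\widetilde\Omega(d^{3/2}/\eps)$ samples under the uniform distribution, and that $\widetilde O(d^{3/2}/(\rho\eps))$ samples suffice for it. Zhang~\cite{Zhang} then settled the worst-case exponents. The dependence on $\log|\cH|$ and $\rho$ is $(\log|\cH|)^2/\rho^2$ when $\cD$ is unknown. It is at most $(\log|\cH|)^{3/2}/\rho$ when $\cD$ is known, and a product of $d$ threshold classes then needs $\Theta(d^{3/2}/(\rho\eps))$ samples.

Both lower bounds for known $\cD$ use a product of one-dimensional problems, for which the hypotheses consistent with a sample can be described coordinate by coordinate. This leaves open whether the exponent $3/2$ is special to such constructions, or is the price of replicability on the problems one ordinarily meets. To our knowledge, no lower bound superlinear in the dimension has been published even for halfspaces under the Gaussian distribution.

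\subsection{Main Results}
We show that for standard geometric classes, every continuous distribution is hard. In all statements the parameters $\eps,\delta,\rho$ are positive, and implied constants are absolute unless marked otherwise.

\begin{restatable}[Lower Bound for Natural Classes]{theorem}{naturalthm}\label{thm:natural}
Let $\eps,\delta,\rho\le10^{-4}$, and let $(\cH,\cD,d)$ be one of the following.
\begin{enumerate}
\item[(a)] $\cH$ consists of the signs of polynomials of degree at most $\ell\ge1$ on $\R^k$, $\cD$ is any distribution with a density, and $d=\binom{k+\ell}{\ell}-1$. For halfspaces, $d=k$.
\item[(b)] $\cH$ consists of the decision trees on $\R^k$ with halfspace splits and at most $4\ell$ leaves, where $\ell\ge2$, $\cD$ is any distribution with a density, and $d=k\ell-1$.
\item[(c)] $\cH$ consists of the halfspaces on $\{-1,1\}^k$, $\cD$ is uniform, $\eps,\rho\ge2^{-k/10}$, and $d=\lfloor k/2\rfloor$.
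\end{enumerate}
Then the number of samples of every $(\eps,\delta,\rho)$-learner for $\cH$ under $\cD$ satisfies
\[
n=\Omega\left(\frac{d^{3/2}}{\rho\,\eps\sqrt{\log(2d)}}\right).
\]
\end{restatable}

Some assumption on $\cD$ is necessary, since a known distribution on $d$ points needs only $O(d\log(d/\rho)/\eps)$ samples for constant $\delta$~\cite{Zhang}. The matching upper bound is a direct consequence of Zhang's learner.

\begin{restatable}[Upper Bound, from~\cite{Zhang}]{theorem}{upperthm}\label{thm:upper}
In each case of \Cref{thm:natural} there is an $(\eps,\delta,\rho)$-learner with $n=\widetilde O\big(d^{3/2}/(\rho\eps)\big)$, where $\widetilde O$ hides logarithmic factors in $d$, $1/\eps$ and $1/\delta$.
\end{restatable}

\Cref{thm:natural} is one consequence of our main result, a general inequality in which the data need not be labeled examples.

\begin{definition}[Spherical problem]\label{def:problem}
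A \emph{spherical problem} of dimension $d\ge1$ and separation $\Delta$ consists of a distribution $\cD$ on a domain $\cX$ and, for each $\theta$ on the unit sphere $\Sp^d\subseteq\R^{d+1}$, a target $h_\theta:\cX\to\{-1,1\}$ and a distribution $P_\theta$ on a data space $\cZ$, such that
\begin{enumerate}
\item $\theta\mapsto P_\theta$ is continuous in total variation distance, and
\item $\Pr_{x\sim\cD}[h_\theta(x)\ne h_{-\theta}(x)]\ge\Delta$ for all $\theta$.
\end{enumerate}
An $(\eps,\delta,\rho)$-learner for the problem is an algorithm that is $\rho$-replicable on $\{P_\theta\}$ and that, given samples from any $P_\theta$, returns with probability at least $1-\delta$ a classifier differing from $h_\theta$ on $\cD$-measure at most $\eps$.
\end{definition}

\begin{definition}[Resolution]
The \emph{resolution} $N(m)$ of a spherical problem is the infimum of the total mass of a measure $\mu$ on $\cZ^m\times\cZ^m$ such that
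\[
(P_\theta^m\times P_{-\theta}^m)(E)\le\mu(E)+1/4\qquad\text{for all $\theta$ and all events $E$.}
\]
\end{definition}

The resolution bounds the number of parameters that the data can tell apart. If $M$ parameters can be distinguished with error probability $1/4$, then $N(m)\ge M/2$. In particular, estimating $\theta$ to accuracy $\eps$ from $m$ samples forces $N(m)\ge\Omega(1/\eps)^d$, which is the packing argument behind Fano's method. We prove that replicability adds a factor $\sqrt d/\rho$ in each of the $d$ dimensions.

\begin{restatable}[General Lower Bound]{theorem}{generalthm}\label{thm:general}
There are absolute constants $c,C>0$ with the following property. Suppose that a spherical problem of dimension $d$ and separation $\Delta$ has an $(\eps,\delta,\rho)$-learner with $n$ samples, where $\eps\le\Delta/100$ and $\delta,\rho\le10^{-3}$. Then for every integer $t\ge C\log(2d)$,
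\[
N(nt)\ge\left(\frac{c\,\Delta\sqrt{dt}}{\rho\,\eps}\right)^{d}.
\]
\end{restatable}

The theorem assumes no product structure, symmetry or smoothness. To apply it one only bounds $N$ from above, and this is a question about the data alone, which growth functions and covering numbers answer. Growth functions give \Cref{thm:natural}. Covering numbers give the next two theorems. The first shows that the distances between hypotheses can certify hardness by themselves.

\begin{restatable}[Metric Criterion]{theorem}{metricthm}\label{thm:metric}
Let $\cH$ and $\cD$ be arbitrary, and suppose that $\cH$ contains hypotheses $(h_\theta)_{\theta\in\Sp^d}$ with
\[
\Pr_{x\sim\cD}[h_\theta(x)\ne h_{\theta'}(x)]\le L\|\theta-\theta'\|\quad\text{and}\quad\Pr_{x\sim\cD}[h_\theta(x)\ne h_{-\theta}(x)]\ge\Delta
\]
for all $\theta,\theta'$. If $\eps\le\Delta/100$ and $\delta,\rho\le10^{-4}$, then every $(\eps,\delta,\rho)$-learner for $\cH$ under $\cD$ has
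\[
n=\Omega\left(\frac{\Delta}{L}\cdot\frac{d^{3/2}}{\rho\,\eps\sqrt{\log(2d)}\,\log(d/(\rho\eps))}\right).
\]
\end{restatable}

The second shows that the exponent $3/2$ of realizable learning and the exponent $2$ of mean estimation are two cases of one formula, $1+\alpha/2$.

\begin{restatable}[Parametric Estimation]{theorem}{estimationthm}\label{thm:estimation}
Let $0<\alpha\le2$, and let $(P_\theta)_{\theta\in\Sp^d}$ satisfy $\KL(P_\theta\|P_{\theta'})\le L\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$. For $\eps,\rho\le10^{-4}$ put
\[
n_\alpha=\frac dL\left(\frac{\sqrt d}{\rho\,\eps}\right)^{\alpha}.
\]
Every $\rho$-replicable estimator that is within distance $\eps$ of $\theta$ with probability $1-10^{-4}$ needs $\Omega\big(n_\alpha/(\log(2d))^{1-\alpha/2}\big)$ samples. If in addition $\Hel^2(P_\theta,P_{\theta'})\ge(L/A)\|\theta-\theta'\|^\alpha$ for all $\theta,\theta'$, then $O_{\alpha,A}(1+n_\alpha)$ samples suffice.
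\end{restatable}

Gaussian halfspaces with random label noise have $\alpha=1$. Regular models have $\alpha=2$, and there the two bounds agree with no logarithmic loss. One example is principal component analysis with covariance $I+\gamma vv^{\top}$. Taking $v=(1,\theta)/\sqrt2$ gives $L=\gamma^2/4$, so estimating $\pm v$ needs $\Omega(d^2/(\gamma\rho\eps)^2)$ samples. The recent bound of~\cite{SDPI} for this problem grows as $1/(\rho\log(1/\rho))$ in $\rho$.

\paragraph{Open Problems.}
For halfspaces and constant $\delta$, our lower bound is a factor $\sqrt{\log d}\,\log(1/\eps)$ below the upper bound. The factor $\sqrt{\log d}$ comes from the condition $t\ge C\log(2d)$, and we do not know how to avoid it for general $\cD$. Also, \Cref{thm:metric} is only a sufficient condition for hardness. Do the distances between hypotheses determine the replicable sample complexity of every instance, up to logarithmic factors?

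\subsection{Further Related Work}
Lower bounds for replicable mean estimation and agnostic learning have been proved by fingerprinting~\cite{BGH}, by isoperimetry~\cite{HIKLY} and by data processing inequalities~\cite{SDPI}. Zhang's bound for unknown $\cD$ is also isoperimetric, and varies the masses of finitely many points. These arguments concern models in which the likelihood is smooth in the parameter. For halfspaces under a fixed distribution, the non-replicable bound $\Omega(d/\eps)$ is due to Long~\cite{Long} for the uniform distribution on the sphere, and to Balcan and Long~\cite{BL} for log-concave distributions. Replicable learning of halfspaces with a margin is studied in~\cite{ILPS,KKLVZ}.

Topology has been used to bound the \emph{list size} of list-replicable algorithms. This began with the Poincar\'e--Miranda theorem and Sperner's lemma~\cite{CMY,DPVV}, and continued with the Borsuk--Ulam theorem~\cite{CCMY,BHHLT}. We take the idea of placing an antipodal sphere inside a learning problem from that line of work; see also~\cite{CMW}. Its bounds hold at every sample size, and so do not measure the number of samples. Chen et al.~\cite{CBPV} obtain sample lower bounds for list-replicable estimation of coin biases from a variant of Sperner's lemma.

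Our proof borrows two further ideas. Rerunning a replicable algorithm on several batches with a fixed seed, to detect whether the seed is reliable, appears in~\cite{ILPS} and in the reduction to perfect generalization of Bun et al.~\cite{BGH}. The resolution is a smoothed form of the Shtarkov sum~\cite{Shtarkov}, and our covering bound on it is the argument of Yang and Barron~\cite{YB}.

\subsection{Notation}
We write $\er_h(g)=\Pr_{x\sim\cD}[g(x)\neq h(x)]$, and $\|\cdot\|$ for the Euclidean norm. For $F:\cX\to\R$ we put $\|F\|_\infty=\sup_x|F(x)|$. Logarithms are natural and $\sign(0)=1$. We use $\TV$ for total variation distance, $\KL$ for Kullback--Leibler divergence, and $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\Hel^2\le\KL$. Measurability conventions are in \Cref{sec:appendix}.

The \emph{Gaussian width} of a bounded nonempty set $A\subseteq\R^d$ is $w(A)=\E\sup_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. It satisfies $w(A-A')=w(A)+w(A')$. For a set $K$ of functions on $\cX$ we define
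\[
w_d(K)=\sup_{x_1,\dots,x_d\in\cX}w\big(\{(F(x_1),\dots,F(x_d)):F\in K\}\big).
\]
We use two classical facts, both found in~\cite{AGM}. The first is \emph{contraction}, a consequence of the Sudakov--Fernique inequality: applying a $1$-Lipschitz function to each coordinate does not increase $w(A)$. The second is \emph{Urysohn's inequality}, which says that among compact sets of a given volume, a ball has the least width. The unit ball has volume at most $(2\pi e/d)^{d/2}$ and width at least $\sqrt{2d/\pi}$, so the closure $\overline A$ satisfies
\begin{equation}\label{eq:urysohn}
\vol(\overline A)\le\big(6\,w(A)/d\big)^d .
\end{equation}

\section{Technical Overview}
We describe the argument for halfspaces $h_\theta(x)=\sign\langle\theta,(1,x)\rangle$ on $\R^d$, and suppress constants.

\subsection{Lower Bound}
The natural plan is to fix the seed, group the targets by the most likely output, and argue that two nearby targets in different groups give indistinguishable samples. However, the relevant targets are at distance about $d/n$. They disagree on about $d$ of the $n$ sample points, so their samples are easy to distinguish. In~\cite{LMPS} this is overcome by choosing the second target after seeing the sample, which is where the product structure enters. We avoid comparing two targets altogether. We keep all the seeds, and count how many different things the learner's behavior can reveal.

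\paragraph{Step 1.} For a target $\theta$, most seeds have a dominant output, called the \emph{mode}. We average the modes over all seeds, with a weight that falls continuously to zero as a mode loses its dominance. The result is a function $F_\theta:\cX\to[-1,1]$, which we call the \emph{soft mode}. It is continuous in $\theta$, and it is close to $h_\theta$ outside a set of measure $O(\eps)$.

\paragraph{Step 2.} We estimate $F_\theta$ by running the learner with every seed on $t$ batches of data. If the $t$ outputs of a seed nearly all agree, or have no majority, then we know the contribution of that seed. The other seeds are \emph{borderline}, and they have total mass $O(\rho)$. For a borderline seed we see which classifier it contributes, and we are unsure only of its \emph{weight}, to within about $1/\sqrt t$. The estimation error is therefore a combination of known $\pm1$ functions with small unknown coefficients. On any $d$ points, the set of such combinations has Gaussian width $\rho\sqrt{d/t}$. By~\eqref{eq:urysohn} its volume is at most $(\rho/\sqrt{dt})^d$, although a single coordinate may be uncertain by $\rho/\sqrt t$. This is the source of the factor $\sqrt d$. Seeds that we misjudge have mass $\rho e^{-\Omega(t)}$, which is negligible once $t$ is a large multiple of $\log d$.

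\paragraph{Step 3.} We show that many of these confidence sets are needed. Clip the soft mode so that it equals $\pm1$ wherever it is confident, and let $\Phi_\theta$ be the part of the result that is odd in $\theta$. The data now determine $\Phi_\theta$ exactly outside a known set of measure $O(\eps)$. Next, draw $d$ random linear functionals, each a weighted sum of values at random points of $\cX$. By the Borsuk--Ulam theorem, they all vanish at some $\Phi_\theta$. But they all vanish somewhere in a \emph{fixed} confidence set with probability only $(\rho\eps/\sqrt{dt})^d$. Here the factor $\eps^d$ arises because each functional must put weight on the uncertain part of $\cX$.

Halfspaces label $nt$ points in about $(nt/d)^d$ ways, and each labeling gives one confidence set. A union bound yields $nt/d\gtrsim\sqrt{dt}/(\rho\eps)$, which is the claimed bound for $t\approx\log d$.

\subsection{Upper Bound}
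The upper bounds combine known results. For PAC learning we apply Zhang's learner to a fine finite cover of the class. For estimation we find $\theta$ to accuracy $\rho\eps/\sqrt d$ by a classical estimator, and round the estimate with a shared random partition into sets of diameter $\eps/2$.

\section{Proof of the Lower Bound}
This section proves the general inequality, which we first recall.
\generalthm*

Fix a spherical problem and a learner $\cA$ as in the theorem. The proof rests on three lemmas, one for each step of the overview. We state them, deduce the theorem, and then prove them in turn.

\begin{lemma}[Soft mode]\label{lem:soft}
There are measurable functions $F_\theta:\cX\to[-1,1]$, for $\theta\in\Sp^d$, such that
\begin{enumerate}
\item $\|F_\theta-F_{\theta'}\|_\infty\le16\,n\TV(P_\theta,P_{\theta'})$, and
\item $h_\theta(x)F_\theta(x)\ge7/8$ for all $x$ outside a set of $\cD$-measure at most $20\eps$.
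\end{enumerate}
\end{lemma}

\begin{lemma}[Thin confidence sets]\label{lem:thin}
Let $F_\theta$ be the functions constructed for \Cref{lem:soft}, and let $t\ge C\log(2d)$ for a large enough absolute constant $C$. One can assign to each $S\in\cZ^{nt}$, without reference to $\theta$, a measurable function $\widehat F_S$ and a nonempty set $K_S$ of functions on $\cX$ such that
\begin{enumerate}
\item $\|F-\widehat F_S\|_\infty\le1/8$ for all $F\in K_S$,
\item $w_d(K_S)\le726\,\rho\sqrt{d/t}$, and
\item for each $\theta$, we have $F_\theta\in K_S$ with probability at least $7/8$ over $S\sim P_\theta^{nt}$.
\end{enumerate}
\end{lemma}

\begin{definition}[Cell]
A nonempty set $\cC$ of functions $\cX\to[-1,1]$ is a \emph{$(\tau,\beta,\sigma)$-cell} if $w_d(\cC)\le\sigma$ and there are disjoint measurable sets $T,B\subseteq\cX$, with $\cD(T)\le\tau$ and $\cD(B)\ge\beta$, such that all members of $\cC$ agree outside $T$ and take values in $\{-1,1\}$ on $B$.
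\end{definition}

\begin{lemma}[Random linear map]\label{lem:map}
For each $\beta\in(0,1]$ there is a random linear map $\Lambda$ from the bounded functions on $\cX$ to $\R^d$, continuous with respect to $\|\cdot\|_\infty$, such that every $(\tau,\beta,\sigma)$-cell $\cC$ satisfies
\[
\Pr_\Lambda\Big[0\in\overline{\Lambda(\cC)}\Big]\le\left(\frac{12\,\tau\sigma}{\beta d}\right)^d .
\]
\end{lemma}

\begin{proof}[Proof of \Cref{thm:general}]
Let $\kappa(u)=\max\{-1/2,\min\{1/2,u\}\}$ and define
\[
\Phi_\theta=\kappa\circ F_\theta-\kappa\circ F_{-\theta}.
\]
Then $\Phi_{-\theta}=-\Phi_\theta$, and by \Cref{lem:soft} the map $\theta\mapsto\Phi_\theta$ is continuous in $\|\cdot\|_\infty$. For a pair of samples $s=(S,S')\in\cZ^{nt}\times\cZ^{nt}$, define
\begin{align*}
\cC_s&=\{\kappa\circ F-\kappa\circ F':F\in K_S,\ F'\in K_{S'}\},\\
T_s&=\{x:|\widehat F_S(x)|<3/4\ \text{ or }\ |\widehat F_{S'}(x)|<3/4\},\\
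B_s&=\{x\notin T_s:\sign\widehat F_S(x)\ne\sign\widehat F_{S'}(x)\}.
\end{align*}
Call $s$ \emph{valid} if $\cD(T_s)\le40\eps$ and $\cD(B_s)\ge\Delta/2$.

We first check that $\cC_s$ is a cell whenever $s$ is valid. Let $x\notin T_s$. By part~1 of \Cref{lem:thin}, every $F\in K_S$ has $\kappa(F(x))=\frac12\sign\widehat F_S(x)$, and likewise for $S'$. So all members of $\cC_s$ agree at $x$, and their common value is $\pm1$ if $x\in B_s$. Contraction gives $w_d(\cC_s)\le w_d(K_S)+w_d(K_{S'})\le1452\rho\sqrt{d/t}$. Let $\Lambda$ be the map of \Cref{lem:map} for $\beta=\Delta/2$. Then every valid $s$ satisfies
\begin{equation}\label{eq:onecell}
\Pr_\Lambda\Big[0\in\overline{\Lambda(\cC_s)}\Big]\le\left(\frac{12\cdot40\eps\cdot1452\rho\sqrt{d/t}}{d\Delta/2}\right)^d\le\left(\frac{2\cdot10^6\,\rho\eps}{\Delta\sqrt{dt}}\right)^d .
\end{equation}

Now fix any outcome of $\Lambda$, and let $E_\Lambda$ be the set of valid $s$ with $0\in\overline{\Lambda(\cC_s)}$. The Borsuk--Ulam theorem states that every continuous odd map $\Sp^d\to\R^d$ has a zero~\cite{Matousek}. Hence $\Lambda(\Phi_\theta)=0$ for some $\theta$. Draw $s\sim P_\theta^{nt}\times P_{-\theta}^{nt}$. With probability at least $3/4$ we have both $F_\theta\in K_S$ and $F_{-\theta}\in K_{S'}$. We claim that $s\in E_\Lambda$ in this case.

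Certainly $\Phi_\theta\in\cC_s$, so only validity needs checking. By part~2 of \Cref{lem:soft} and part~1 of \Cref{lem:thin}, outside a set of measure $40\eps$ we have
\[
h_\theta(x)\widehat F_S(x)\ge3/4\qquad\text{and}\qquad h_{-\theta}(x)\widehat F_{S'}(x)\ge3/4 .
\]
Such a point $x$ is not in $T_s$, and it is in $B_s$ whenever $h_\theta(x)\neq h_{-\theta}(x)$. Thus $\cD(T_s)\le40\eps$ and $\cD(B_s)\ge\Delta-40\eps\ge\Delta/2$, which proves the claim.

Finally, let $\mu$ be any finite measure that is admissible in the definition of $N(nt)$. The claim gives $\mu(E_\Lambda)\ge3/4-1/4$ for \emph{every} $\Lambda$. We average over $\Lambda$ and use Fubini's theorem and~\eqref{eq:onecell}:
\[
\frac12\le\E_\Lambda\mu(E_\Lambda)=\int_{s\text{ valid}}\Pr_\Lambda\Big[0\in\overline{\Lambda(\cC_s)}\Big]\,d\mu(s)\le\mu(\cZ^{nt}\times\cZ^{nt})\left(\frac{2\cdot10^6\,\rho\eps}{\Delta\sqrt{dt}}\right)^d .
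\]
The theorem follows with $c=10^{-7}$.
\end{proof}

\subsection{The Soft Mode}
For a parameter $\theta$, a seed $r$ and a classifier $y$, write
\[
p_{\theta,r}(y)=\Pr_{S\sim P_\theta^n}[\cA(S;r)=y],\qquad q_{\theta,r}=\Pr_{S,S'\sim P_\theta^n}[\cA(S;r)\ne\cA(S';r)].
\]
Replicability says that $\E_rq_{\theta,r}\le\rho$. Moreover,
\begin{equation}\label{eq:mode}
1-q_{\theta,r}=\sum_yp_{\theta,r}(y)^2\le\max_yp_{\theta,r}(y).
\end{equation}
Let $\varphi:[0,1]\to[0,1]$ equal $0$ on $[0,5/8]$, equal $1$ on $[3/4,1]$, and be linear in between. It is $8$-Lipschitz. The \emph{soft mode} is
\[
F_\theta(x)=\E_r\sum_y\varphi\big(p_{\theta,r}(y)\big)\,y(x).
\]
For each $r$ the sum has at most one nonzero term, so $|F_\theta|\le1$.

\begin{proof}[Proof of \Cref{lem:soft}]
We have $|p_{\theta,r}(y)-p_{\theta',r}(y)|\le n\TV(P_\theta,P_{\theta'})$ for all $r$ and $y$. For each $r$, at most two classifiers contribute to $F_\theta-F_{\theta'}$. This gives part~1.

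For part~2, call $r$ \emph{good} if some classifier $y_r$ has $p_{\theta,r}(y_r)\ge3/4$ and $\er_{h_\theta}(y_r)\le\eps$. By~\eqref{eq:mode} and Markov's inequality, the seeds with no output of probability at least $3/4$ have mass at most $4\rho$. The seeds that have such an output with error above $\eps$ have mass at most $4\delta/3$. So the seeds that are not good have mass at most $0.006$.

Let $e(x)=\Pr_r[r\text{ is good and }y_r(x)\ne h_\theta(x)]$. A good seed that is correct at $x$ contributes $1$ to $h_\theta(x)F_\theta(x)$, and every other seed contributes at least $-1$. Therefore
\[
h_\theta(x)F_\theta(x)\ge1-0.012-2e(x),
\]
which is at least $7/8$ when $e(x)\le1/20$. Since $\E_{x\sim\cD}e(x)\le\eps$, the remaining points have measure at most $20\eps$.
\end{proof}

\subsection{Thin Confidence Sets}
We need three estimates on empirical frequencies. What matters is that each is proportional to the probability $q$ of disagreement. Their routine proof is in \Cref{sec:appendix}.

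\begin{restatable}{lemma}{frequencylem}\label{lem:freq}
Let $Y_1,\dots,Y_t$ be i.i.d., with $t\ge256$. Put $p(y)=\Pr[Y_1=y]$ and $q=\Pr[Y_1\ne Y_2]$, and let $\hat p(y)$ be the fraction of indices $i$ with $Y_i=y$. Then
\begin{enumerate}
\item $\Pr[\max_y\hat p(y)<7/8]\le8q$,
\item $\E\sum_y(\hat p(y)-p(y))^2=q/t$, and
\item $\Pr[\max_y|\hat p(y)-p(y)|\ge1/8]\le100\,q\,e^{-t/256}$.
\end{enumerate}
\end{restatable}

\begin{proof}[Proof of \Cref{lem:thin}]
Take $C$ so large that $t\ge C\log(2d)$ implies $t\ge256$ and $6400e^{-t/256}\le1/\sqrt{dt}$. Split $S$ into batches $S_1,\dots,S_t$ of size $n$, and let $\hat p_r(y)$ be the fraction of batches with $\cA(S_i;r)=y$. Define
\[
\widehat F_S=\E_r\sum_y\varphi(\hat p_r(y))\,y,\qquad U=\big\{r:1/2<\max_y\hat p_r(y)<7/8\big\}.
\]
Thus $U$ is the set of borderline seeds. For $r\in U$ let $\hat y_r$ be the majority output, and for $r\notin U$ let $\hat y_r$ be the zero function. If $\Pr_r[U]>256\rho$, put $K_S=\{\widehat F_S\}$. Otherwise, let $K_S$ consist of all functions
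\begin{equation}\label{eq:K}
\widehat F_S+\E_r[a_r\hat y_r]+G,\qquad\text{where }\ \E_r[a_r^2]\le\frac{2048\rho}{t}\ \text{ and }\ \|G\|_\infty\le\frac{\rho}{\sqrt{dt}} .
\end{equation}
Here $a$ ranges over real functions of the seed, and $G$ over real functions on $\cX$. In parts~1 and~2 we may assume that $\Pr_r[U]\le256\rho$.

\paragraph{Part 1.} By Cauchy--Schwarz, $|\E_r[a_r\hat y_r(x)]|\le\sqrt{2048\rho/t}\,\sqrt{256\rho}\le725\rho/\sqrt t$ for each $x$. So every $F\in K_S$ has $\|F-\widehat F_S\|_\infty\le726\rho/\sqrt t\le1/8$.

\paragraph{Part 2.} Fix $x_1,\dots,x_d$. The term $\widehat F_S$ in~\eqref{eq:K} does not affect the width. For the second term, Cauchy--Schwarz and Jensen's inequality give
\[
\E_g\sup_a\E_r\Big[a_r\sum_{i=1}^dg_i\hat y_r(x_i)\Big]\le\sqrt{\frac{2048\rho}t}\left(\E_r\E_g\Big(\sum_{i=1}^dg_i\hat y_r(x_i)\Big)^2\right)^{1/2}=\sqrt{\frac{2048\rho}t}\sqrt{d\Pr_r[U]},
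\]
which is at most $725\rho\sqrt{d/t}$. The term $G$ adds at most $\E\|g\|_1\cdot\rho/\sqrt{dt}\le\rho\sqrt{d/t}$.

\paragraph{Part 3.} Let $S\sim P_\theta^{nt}$. Put $a_r=\varphi(p_{\theta,r}(\hat y_r))-\varphi(\hat p_r(\hat y_r))$ for $r\in U$, and $a_r=0$ otherwise. Define
\[
G_r=\sum_{y\neq\hat y_r}\big(\varphi(p_{\theta,r}(y))-\varphi(\hat p_r(y))\big)\,y,
\]
where for $r\notin U$ the sum is over all classifiers. Then $\|G_r\|_\infty\le2$ and
\[
F_\theta=\widehat F_S+\E_r[a_r\hat y_r]+\E_r[G_r].
\]
Let $M$ be the set of seeds with $\max_y|\hat p_r(y)-p_{\theta,r}(y)|\ge1/8$. We claim that $G_r=0$ for $r\notin M$. Indeed, each $y\ne\hat y_r$ has $\hat p_r(y)\le1/2$ or $\hat p_r(y)\ge7/8$. In the first case $p_{\theta,r}(y)<5/8$, so both values of $\varphi$ are $0$. In the second case $p_{\theta,r}(y)>3/4$, so both are $1$. It follows that $\|\E_r[G_r]\|_\infty\le2\Pr_r[M]$.

We now apply \Cref{lem:freq} to each seed and average over $r$, using $\E_rq_{\theta,r}\le\rho$ and the Lipschitz constant of $\varphi$. This gives
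\[
\E_S\Pr_r[U]\le8\rho,\qquad\E_S\E_r[a_r^2]\le\frac{64\rho}t,\qquad\E_S\Big[2\Pr_r[M]\Big]\le200\rho\,e^{-t/256}.
\]
By Markov's inequality, with probability at least $1-3/32\ge7/8$ none of the three quantities exceeds $32$ times the stated bound. In that event $\Pr_r[U]\le256\rho$, and $F_\theta$ has the form~\eqref{eq:K}.
\end{proof}

\subsection{A Random Linear Map}
The last lemma plays the role of Crofton's formula, which measures a set by the chance that a random subspace meets it. We choose the subspace so that this chance is linear in $\cD(T)$ in each of the $d$ directions.

\begin{proof}[Proof of \Cref{lem:map}]
Let $\lambda=1-\beta/2$. For $1\le i\le d$ and $j\ge0$, independently draw $x_{ij}\sim\cD$ and $u_{ij}$ uniform in $[-1,1]$. Define
\[
\Lambda(\Phi)_i=\sum_{j\ge0}\lambda^ju_{ij}\Phi(x_{ij}).
\]
This map is linear and continuous. Fix a cell $\cC$ with sets $T$ and $B$, and put
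\[
J_i=\min\{j:x_{ij}\in B\},\qquad W_i=\sum_{j:\,x_{ij}\in T}\lambda^j,\qquad V(\Phi)_i=\sum_{j:\,x_{ij}\in T}\lambda^ju_{ij}\Phi(x_{ij}).
\]
Each $J_i$ is finite almost surely. Condition on all the points, and on all the coefficients except $u_{1J_1},\dots,u_{dJ_d}$. Since $T$ and $B$ are disjoint, this fixes the map $V$. For $\Phi\in\cC$ we have
\[
\Lambda(\Phi)_i=\pm\lambda^{J_i}u_{iJ_i}+c_i+V(\Phi)_i,
\]
where the sign and the number $c_i$ are fixed by the conditioning and do not depend on $\Phi$. The vector $(\pm\lambda^{J_i}u_{iJ_i})_i$ is uniform in a box of volume $\prod_i2\lambda^{J_i}$. We have $0\in\overline{\Lambda(\cC)}$ exactly when this vector lies in a fixed translate of $-\overline{V(\cC)}$. So the conditional probability of the event is at most
\begin{equation}\label{eq:box}
\vol\big(\overline{V(\cC)}\big)\prod_{i=1}^d\frac{1}{2\lambda^{J_i}} .
\end{equation}

We next show that
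\begin{equation}\label{eq:vol}
\vol\big(\overline{V(\cC)}\big)\le\left(\frac{6\sigma}d\right)^d\prod_{i=1}^dW_i .
\end{equation}
If some $W_i$ is zero, then $V(\cC)$ lies in a hyperplane and there is nothing to prove. Otherwise, for each $i$ draw an auxiliary index $j_i$ from $\{j:x_{ij}\in T\}$, with probabilities $\lambda^j/W_i$. Then
\[
V(\Phi)_i/W_i=\E_{j_i}\big[u_{ij_i}\Phi(x_{ij_i})\big].
\]
Hence the rescaled set $\{(V(\Phi)_i/W_i)_i:\Phi\in\cC\}$ has Gaussian width at most
\[
\E_{j_1,\dots,j_d}\E_g\sup_{\Phi\in\cC}\sum_{i=1}^dg_iu_{ij_i}\Phi(x_{ij_i})\le w_d(\cC)\le\sigma,
\]
where we used contraction and $|u_{ij}|\le1$. Now~\eqref{eq:vol} follows from~\eqref{eq:urysohn}.

The pairs $(W_i,J_i)$ are i.i.d., so~\eqref{eq:box} and~\eqref{eq:vol} give
\[
\Pr\Big[0\in\overline{\Lambda(\cC)}\Big]\le\left(\frac{3\sigma}{d}\,\E\big[W_1\lambda^{-J_1}\big]\right)^d .
\]
It remains to bound the expectation. The index $J_1$ is geometric with success probability at least $\beta$, so
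\[
\E\big[\lambda^{-J_1}\big]\le\sum_{j\ge0}\beta(1-\beta)^j\lambda^{-j}=2\lambda .
\]
Deleting $x_{1j}$ from the sequence lowers the first index in $B$ by at most one, and leaves an i.i.d.\ sequence independent of $x_{1j}$. Therefore $\E[\one\{x_{1j}\in T\}\lambda^{-J_1}]\le\tau\cdot\lambda^{-1}\cdot2\lambda=2\tau$. Summing over $j$ with weights $\lambda^j$ gives $\E[W_1\lambda^{-J_1}]\le4\tau/\beta$, as required.
\end{proof}

\section{Proofs of the Applications}
Throughout this section, we apply \Cref{thm:general} with $t=\lceil C'\log(2d)\rceil$, and we write its conclusion as
\begin{equation}\label{eq:R}
N(nt)\ge R^d,\qquad R=\frac{c\,\Delta\sqrt{dt}}{\rho\,\eps}.
\end{equation}
Since $R\ge c\sqrt t$, we can choose the absolute constant $C'\ge C$ so that $R\ge2000$. In realizable learning, $P_\theta$ is the law of $(x,h_\theta(x))$ for $x\sim\cD$, and then $\TV(P_\theta,P_{\theta'})=\er_{h_\theta}(h_{\theta'})$.

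\subsection{Bounding the Resolution by Sign Patterns}
\begin{lemma}\label{lem:linear}
Let $\psi:\cX\to\R^{d+1}$ and $b\in\R$, and put $h_\theta(x)=\sign(\langle\theta,\psi(x)\rangle+b)$. Suppose that every $\theta\in\Sp^d$ satisfies $\Pr_{x\sim\cD}[\langle\theta,\psi(x)\rangle+b=0]=0$ and $\er_{h_\theta}(h_{-\theta})\ge\Delta$. If $\eps\le\Delta/100$ and $\delta,\rho\le10^{-3}$, then every $(\eps,\delta,\rho)$-learner for $\{h_\theta\}$ under $\cD$ has $n=\Omega\big(\Delta d^{3/2}/(\rho\eps\sqrt{\log(2d)})\big)$.
\end{lemma}

\begin{proof}
If $\theta'\to\theta$, then $h_{\theta'}\to h_\theta$ almost everywhere. So $P_\theta$ is continuous, and we have a spherical problem.

For $\mathbf x=(x_1,\dots,x_{2m})$, consider the $2m$ affine functions of $\theta$ given by $\langle\theta,\psi(x_i)\rangle+b$ for $i\le m$, and by $-\langle\theta,\psi(x_i)\rangle+b$ for $i>m$. Let $\Pi(\mathbf x)$ be the set of sign vectors that they take at points of $\Sp^d$ where none of them vanishes. Define
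\[
\mu(E)=\E_{\mathbf x\sim\cD^{2m}}\#\{\mathbf y\in\Pi(\mathbf x):(\mathbf x,\mathbf y)\in E\}.
\]
Under $P_\theta^m\times P_{-\theta}^m$ the labels lie in $\Pi(\mathbf x)$ almost surely. Hence this distribution is at most $\mu$, and $N(m)\le\max_{\mathbf x}|\Pi(\mathbf x)|$.

Warren's theorem~\cite{Warren} states that $M\ge d$ polynomials of degree at most $2$ on $\R^d$ take at most $(8eM/d)^d$ sign vectors without zeros. Under stereographic projection, our affine functions become positive multiples of such polynomials. Omitting the pole loses nothing, because each vector of $\Pi(\mathbf x)$ occurs on an open set. With~\eqref{eq:R} we obtain $R\le8e\max\{2nt/d,1\}$. As $R>8e$, this gives $n\ge dR/(16et)$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:natural}]
In each case we reduce to \Cref{lem:linear}.

\paragraph{Part (a).} Let $\psi$ list the $d+1$ monomials of degree at most $\ell$, and let $b=0$. A nonzero polynomial vanishes only on a Lebesgue null set, so the lemma applies with $\Delta=1$.

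\paragraph{Part (b).} Cut $\R^k$ along the first coordinate into $2\ell$ slabs of equal $\cD$-measure, numbered $1,\dots,2\ell$. On slab $j$, put $\psi(x)=(x,jx,\dots,j^{\ell-1}x)\in\R^{k\ell}$. For $\theta=(\theta_0,\dots,\theta_{\ell-1})\in\Sp^d$, we then have $\langle\theta,\psi(x)\rangle=\langle\sum_ij^i\theta_i,x\rangle$ on slab $j$. So $h_\theta$ is a halfspace or a constant on each slab, and it is computed by a tree with at most $4\ell$ leaves. For any $b>0$, the equation $\langle\theta,\psi(x)\rangle+b=0$ holds only on a null set.

The vector polynomial $j\mapsto\sum_ij^i\theta_i$ is nonzero, so it vanishes for at most $\ell-1$ values of $j$. Hence $\Pr[\langle\theta,\psi(x)\rangle=0]<1/2$ for every $\theta$. It follows that some $b>0$ satisfies
\[
\Pr[|\langle\theta,\psi(x)\rangle|\le b]\le1/2\qquad\text{for all }\theta\in\Sp^d.
\]
Otherwise there would be counterexamples with $b\to0$ and $\theta$ converging, and the reverse Fatou lemma would give $\Pr[\langle\theta,\psi(x)\rangle=0]\ge1/2$ at the limit. Since $h_\theta$ and $h_{-\theta}$ differ wherever $|\langle\theta,\psi(x)\rangle|>b$, the lemma applies with $\Delta=1/2$.

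\paragraph{Part (c).} The assumptions force $k\ge100$. Choose a matrix $M\in\R^{(d+1)\times k}$ that maps any $d+1$ linearly independent points of the cube to a basis. Such a matrix exists, since it only has to avoid the zeros of finitely many nonzero polynomials. For $\theta\in\Sp^d$, the cube points with $\langle\theta,Mx\rangle=0$ then span a space of dimension at most $d$. A vector in such a space is determined by $d$ fixed coordinates, so there are at most $2^d$ of these points, as observed by Odlyzko~\cite{Odlyzko}. Their measure is at most $\zeta=2^{-k/2}$. Since the cube is finite and the sphere is compact, there is an $\eta>0$ with $\Pr[|\langle\theta,Mx\rangle|\le\eta]\le\zeta$ for all $\theta$.

Extend each point $x$ by an independent uniform vector $\xi$ from the unit ball of $\R^{d+1}$, and put $\psi(x,\xi)=Mx+\eta\xi$ and $b=0$. The lemma applies to this problem with $\Delta=1$. The target $h_\theta(x,\xi)$ agrees with the halfspace $\sign\langle\theta,Mx\rangle$ except with probability $\zeta$. By coupling the samples, a learner for the cube that ignores $\xi$ is therefore an $(\eps+\zeta,\delta+n\zeta,\rho+2n\zeta)$-learner for the extended problem.

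We may assume that $n\le k^{3/2}/(\rho\eps)$, as otherwise we are done. Then $2n\zeta\le2k^{3/2}2^{-3k/10}\le2^{-k/10}\le\rho$. So we have a $(2\eps,\delta+\rho,2\rho)$-learner, and the lemma gives the bound.
\end{proof}

\subsection{Bounding the Resolution by Covers}
\begin{lemma}\label{lem:cover}
In the setting of~\eqref{eq:R}, put $\eta=12e^5/R\le1$. Suppose that for each $\theta$ there is a distribution $Q_\theta$ with $\KL(P_{\theta'}\|Q_\theta)\le\omega$ whenever $\|\theta'-\theta\|\le\eta$. Then $n\ge d/(8t\omega)$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a maximal $\eta$-separated subset of $\Sp^d$. The open balls of radius $\eta/2$ around its points are disjoint, and they lie in the shell between the radii $1-\eta/2$ and $1+\eta/2$. Comparing volumes gives $|\Theta|\le2(d+1)(3/\eta)^d\le(12/\eta)^d$.

Let $m=nt$. Given $\theta'$, take $\theta\in\Theta$ within distance $\eta$, and put $P=P_{\theta'}^m\times P_{-\theta'}^m$ and $Q=Q_\theta^m\times Q_{-\theta}^m$. Then $\KL(P\|Q)\le2m\omega$. Under $P$, the negative part of $\log(dP/dQ)$ has expectation at most $1$, so the positive part has expectation at most $2m\omega+1$. By Markov's inequality, $dP/dQ\le e^{8m\omega+4}$ with $P$-probability at least $3/4$. Thus the measure
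\[
\mu=e^{8m\omega+4}\sum_{\theta\in\Theta}Q_\theta^m\times Q_{-\theta}^m
\]
is admissible for $N(m)$. Now~\eqref{eq:R} gives $R^d\le(12/\eta)^de^{8m\omega+4}$, that is, $5d\le8m\omega+4$. Hence $8m\omega\ge d$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:metric}]
The hypotheses $h_\theta$ form a spherical problem. Let $\zeta=\min\{L\eta,1/2\}$, and let $Q_\theta$ be $P_\theta$ with its label flipped with probability $\zeta$. If $\|\theta'-\theta\|\le\eta$, then
\[
\KL(P_{\theta'}\|Q_\theta)\le\er_{h_\theta}(h_{\theta'})\log\frac1\zeta+\log\frac1{1-\zeta}\le L\eta\Big(\log\frac1\zeta+2\Big).
\]
Comparing antipodal points shows that $L\ge\Delta/2$. So $L\eta=\Omega(\rho\eps/\sqrt{dt})$, and $\log(1/\zeta)=O(\log(d/(\rho\eps)))$. \Cref{lem:cover} now gives $n=\Omega\big(dR/(tL\log(d/(\rho\eps)))\big)$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound in \Cref{thm:estimation}]
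Let $\cD$ be the standard Gaussian distribution on $\R^{d+1}$, and let $h_\theta(x)=\sign\langle\theta,x\rangle$. The family $P_\theta$ is continuous by Pinsker's inequality, so this is a spherical problem with $\Delta=1$. An estimate $\hat\theta$ within distance $\eps$ of $\theta$ gives the classifier $\sign\langle\hat\theta,x\rangle$, whose error is at most $\arcsin(\eps)/\pi\le\eps$. We may therefore apply \Cref{lem:cover} with $Q_\theta=P_\theta$ and $\omega=L\eta^\alpha$. It gives
\[
n\ge\frac{d}{8tL}\left(\frac{c\sqrt{dt}}{12e^5\rho\eps}\right)^\alpha=\Omega\left(\frac{n_\alpha}{t^{1-\alpha/2}}\right).\qedhere
\]
\end{proof}

\section{Proof of the Upper Bounds}
We now derive the two upper bounds from earlier work, starting with PAC learning.
\upperthm*

\begin{proof}
Zhang~\cite[VC--covering-number bound]{Zhang} proves that for every known $\cD$, every finite class of VC dimension at most $v$ has an $(\eps,\delta,\rho)$-learner with
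\[
O\left(\frac{v^{3/2}\log(2/\eps)}{\rho\eps}+\frac{\log(1/\delta)}\eps\right)
\]
samples, regardless of the size of the class. Let $v$ be the VC dimension of $\cH$, and let $n$ be this bound for the parameters $(\eps/2,\delta/2,\rho/2)$. Put $\eta=\min\{\eps,\delta,\rho\}/(4n)$. Since $v$ is finite, $\cH$ has a finite subclass $\cH'$ that contains a hypothesis within distance $\eta$ of every target~\cite{Haussler}. Run Zhang's learner for $\cH'$. A target and its nearest member of $\cH'$ label a sample identically, except with probability $n\eta$. So this is an $(\eps,\delta,\rho)$-learner for $\cH$.

It remains to bound $v$. It is at most $d+1$ in case (a), and at most $k+1$ in case (c). In case (b), the trees label $m\ge k+1$ points in at most $2^{O(\ell)}(em/(k+1))^{4\ell(k+1)}$ ways, so $v=O(d\log\ell)$.
\end{proof}

\begin{proof}[Proof of the upper bound in \Cref{thm:estimation}]
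We use two known results. The first is due to Le Cam and Birg\'e~\cite{LeCam,Birge}. Suppose that every Hellinger ball in a model can be covered by $e^D$ balls of half its radius, where $D\ge1$. Then some estimator $\hat P$ in the model satisfies
\[
\Pr\big[n\Hel^2(\hat P,P)>C_1(D+z)\big]\le e^{-z}
\]
for all $z\ge0$ and all $P$ in the model, with $C_1$ absolute. The second is due to Charikar et al.~\cite{CCGGP}. For each $\eta>0$ there is a random partition of $\Sp^d$ into sets of diameter at most $\eta$ that separates any $\theta,\theta'$ with probability $O(\sqrt d\,\|\theta-\theta'\|/\eta)$.

In our model, $\Hel^2$ is within a factor $A$ of $L\|\theta-\theta'\|^\alpha$. A volume comparison therefore gives $D=O_{\alpha,A}(d)$. Integrating the tail bound gives an estimator with $\E\|\hat\theta-\theta\|=O_{\alpha,A}\big((d/(Ln))^{1/\alpha}\big)$. With $n=O_{\alpha,A}(1+n_\alpha)$ we can make this at most $c_1\rho\eps/\sqrt d$, for any small absolute constant $c_1$.

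Use the seed to draw the partition for $\eta=\eps/2$, and output a fixed point of the part containing $\hat\theta$. Two runs disagree with probability $O(c_1\rho)$. The error exceeds $\eps$ only if $\|\hat\theta-\theta\|>\eps/2$, which has probability at most $2c_1\rho$. Both probabilities are small enough when $c_1$ is small.
\end{proof}

\appendix
\section{Deferred Proofs}\label{sec:appendix}
\frequencylem*

\begin{proof}
As in~\eqref{eq:mode}, a most likely value $y^\star$ has $p(y^\star)\ge1-q$. Let $X$ be the number of indices with $Y_i\ne y^\star$. It is binomial with mean at most $qt$. If $\max_y\hat p(y)<7/8$ then $X>t/8$, so part~1 follows from Markov's inequality.

For part~2, expand the square and use
\[
\E\sum_y\hat p(y)^2=\frac1t+\Big(1-\frac1t\Big)(1-q),\qquad\E\sum_y\hat p(y)p(y)=\sum_yp(y)^2=1-q .
\]

For part~3, suppose first that $q\ge1/100$. By part~2, $\|\hat p-p\|_2$ has mean at most $1/\sqrt t\le1/16$. Changing one $Y_i$ changes it by at most $\sqrt2/t$. McDiarmid's inequality then gives $\Pr[\|\hat p-p\|_2\ge1/8]\le e^{-t/256}$, which suffices.

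Suppose now that $q<1/100$. If $X<t/8$, then both $p$ and $\hat p$ give $y^\star$ mass more than $7/8$, so they differ by less than $1/8$ everywhere. By the Chernoff bound,
\[
\Pr[X\ge t/8]\le(8eq)^{t/8}\le100q\,(8e/100)^{t/8}\le100q\,e^{-t/8}.\qedhere
\]
\end{proof}

\paragraph{Measurability.}
We take the domain, the data space and the seed space to be standard Borel spaces. We assume that $(S,r,x)\mapsto\cA(S;r)(x)$ and the event $\cA(S;r)=\cA(S';r)$ are measurable. The sums over $y$ in the proofs can then be written as finite sums or as expectations over samples, so they are measurable.

The use of Fubini's theorem needs $\inf_{\Phi\in\cC_s}\|\Lambda(\Phi)\|$ to be jointly measurable in $s$ and $\Lambda$. This holds because the infimum can be taken over a countable family. In~\eqref{eq:K}, it suffices to take $a$ from a countable dense subset of its $L_2$ ball, and $G$ with rational values on finitely many of the points $x_{ij}$ and zero elsewhere. The zero given by the Borsuk--Ulam theorem need not be chosen measurably.

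\begin{thebibliography}{99}
\small
\bibitem{ILPS} R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. In \emph{STOC}, 2022.

\bibitem{LMPS} K. G. Larsen, M. E. Mathiasen, C. Pabbaraju and C. Svendsen. The sample complexity of replicable realizable PAC learning. arXiv:2602.19552, 2026.

\bibitem{Zhang} G. Zhang. Strictly replicable realizable learning: unknown marginals, finite-class interpolation, and the cost of shared randomness. arXiv:2610.26944, 2026.

\bibitem{SDPI} Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. Preprint, arXiv:2612.46744.

\bibitem{BGH} M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.

\bibitem{HIKLY} M. Hopkins, R. Impagliazzo, D. Kane, S. Liu and C. Ye. Replicability in high dimensional statistics. In \emph{FOCS}, 2024.

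\bibitem{Long} P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. \emph{IEEE Transactions on Neural Networks}, 6, 1995.

\bibitem{BL} M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In \emph{COLT}, 2013.

\bibitem{KKLVZ} A. Kalavasis, A. Karbasi, K. G. Larsen, G. Velegkas and F. Zhou. Replicable learning of large-margin halfspaces. In \emph{ICML}, 2024.

\bibitem{CMY} Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem{DPVV} P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem{CCMY} Z. Chase, B. Chornomaz, S. Moran and A. Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem{BHHLT} A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak. Borsuk--Ulam and replicable learning of large-margin halfspaces. Preprint, 2025.

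\bibitem{CMW} B. Chornomaz, S. Moran and T. Waknine. Spherical dimension. In \emph{COLT}, 2025.

\bibitem{CBPV} M. Chen, A. Bastan, A. Pavan and N. V. Vinodchandran. The price of list replicability: tight bounds for bias estimation. arXiv:2611.04532, 2026.

\bibitem{Shtarkov} Y. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.

\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.

\bibitem{AGM} S. Artstein-Avidan, A. Giannopoulos and V. D. Milman. \emph{Asymptotic Geometric Analysis, Part I}. American Mathematical Society, 2015.

\bibitem{Matousek} J. Matou\v{s}ek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.

\bibitem{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.

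\bibitem{Odlyzko} A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A}, 47, 1988.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem{LeCam} L. Le Cam. Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1, 1973.

\bibitem{Birge} L. Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 42, 2006.

\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. In \emph{FOCS}, 1998.
\end{thebibliography}
\end{document}
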